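# Marginalization is Enough: No Bad VAE Local Minima for Nonlinear Decoders and Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalization is believed to protect the variational autoencoder (VAE) from bad local minima, but the existing proofs require a linear decoder. We establish this protection for unconstrained nonlinear decoders. Suppose that the encoder marginalizes exactly and the decoder variance $\gamma$ is trained. Then, for every latent dimension and every data distribution with finite moments, any local minimum reproduces the data distribution and is therefore global. For data on a manifold this excludes all local minima with $\gamma>0$, so we also characterize the limit $\gamma\to0$. There, every approximate local minimum attains the optimal energy up to $o(1)$, reconstructs losslessly, and has the intrinsic number of active dimensions on each component of the manifold. No bound on the derivatives of the decoder is needed. Neither ingredient can simply be dropped. With $\gamma$ fixed, the worst excess energy of a smooth local minimum lies between $d$ and $4d$, where $d$ is the data dimension. With a Gaussian encoder it can be infinite, even for full covariances.

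## 1. Introduction

A VAE (Kingma & Welling, 2014; Rezende et al., 2014) models data $x\in\mathbb R^d$ by drawing $z\in\mathbb R^\kappa$ from the prior $N=\mathcal N(0,I)$ and then drawing $x$ from $\mathcal N(f(z),\gamma I)$. We write $p_{f,\gamma}$ for the resulting density. Let $P$ be the data distribution, which may be the empirical distribution of a training set. The decoder $f$, the variance $\gamma$ and an encoder $q(z|x)$ are trained to minimize

$$\mathcal L(f,q,\gamma)=\mathbb E_{x\sim P}\Big\{\tfrac1\gamma\mathbb E_{q(z|x)}\|x-f(z)\|^2+d\log\gamma+2\,\mathbb{KL}[q(z|x)\,\|\,N]\Big\}.\tag{1}$$

This energy is convex in $q$ and is minimized by the true posterior. An encoder family that contains the posterior *marginalizes exactly*, leaving

$$\mathcal L(f,\gamma)=d\log\gamma-2\,\mathbb E_{x\sim P}\log Z(x),\qquad Z(x)=\int e^{-\|x-f(z)\|^2/2\gamma}N(dz).\tag{2}$$

Dai et al. (2018) conjectured that marginalization smooths away bad local minima while preserving the global ones. Wipf (2023) gave the first proof in a setting beyond probabilistic PCA. His decoder is $\Phi\,\mathrm{diag}[w]z$ for a known dictionary $\Phi$, and his data have sparse coefficients of widely separated scales. The full-covariance encoder in that model contains the posterior, so the theorem concerns (2). It fails for diagonal covariances. Wipf also reports experiments suggesting a similar effect for deep networks, and identifies local minima as the unresolved part of the nonlinear theory.

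We study (2) when the decoder is an unconstrained function. The energy is convex in the law of $f(z)$, but this does not settle the matter. A convex combination of two laws moves mass over long distances, which a small change of $f$ cannot do. Indeed, bad local minima exist when $\gamma$ is fixed. Our contributions are as follows.

- When $\gamma$ is trained, every local minimum of (2) is global, for any data with finite moments and any $\kappa\ge1$ (Theorem 4.1).
- At fixed $\gamma$, we bound the excess energy by first- and second-order information (Theorem 4.2). On manifold data, all approximate local minima become globally optimal and optimally sparse as $\gamma\to0$ (Theorem 4.3).
- With the same decoders, a Gaussian encoder can be trapped by complete posterior collapse (Theorem 4.4). In a two-level Gaussian hierarchy, however, a collapsed lower level of width $d$ is never a bad local minimum (Theorem 4.5).

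## 2. Related Work

**Analysis of VAE Local Minima:** Affine decoders yield no bad local minima (Lucas et al., 2019), and the gated linear decoders of Wipf (2023) and Lu et al. (2025) yield none under the assumptions of those papers. Dai et al. (2020) exhibit a constrained nonlinear decoder with a collapsed local minimum. For unconstrained networks, Rezende & Viola (2018) derive the equations satisfied by stationary points. These equations also hold at suboptimal points, including complete collapse.

**Analysis of VAE Global Minima:** Dai & Wipf (2019) and Zheng et al. (2023) relate global minima to the dimension of the data manifold. Koehler et al. (2022) construct nonlinear VAEs whose energy tends to $-\infty$ while too many dimensions remain active. Lu et al. (2025) show that the global minima of a modified VAE adapt to manifolds of differing dimensions, whereas those of a diagonal Gaussian VAE need not. Reizinger et al. (2022) compute the small-$\gamma$ energy for diagonal encoders.

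**Mixture Models and Rate Distortion:** The energy (2) is the negative log-likelihood of a Gaussian location mixture. Its global optimality conditions are due to Lindsay (1983), and the splitting instability in Lemma 3.3 is the one studied by Rose (1994). Finite mixtures can have bad local optima (Jin et al., 2016), and global convergence results use dynamics that also reweight mass (Yan et al., 2024). The link between an unknown common variance and Hermite polynomials is classical in moment estimation (Lindsay, 1989). We use it to produce descent directions.

## 3. Optimal Sparse Representations for Nonlinear Decoders

Throughout, $P$ has finite moments of all orders. A *decoder* is a measurable map $f:\mathbb R^\kappa\to\mathbb R^d$ with $\int\|f\|^2dN<\infty$. We call it *smooth* if it is $C^\infty$ and each derivative grows at most polynomially, as is true of tanh and softplus networks.

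**Definition 3.1.** A pair $(f,\gamma)$ is a *local minimum* if there are $m\ge0$ and $\delta>0$ such that $\mathcal L(f+g,\gamma')\ge\mathcal L(f,\gamma)$ whenever $|\gamma'-\gamma|<\delta$ and $g$ is a smooth map whose derivatives of orders $0,\dots,m$ are bounded by $\delta$. If $f$ is not smooth we require $m=0$. A *fixed-variance local minimum* is defined likewise with $\gamma'=\gamma$.

Allowing large $m$ admits more local minima, and so strengthens any result that rules out bad ones.

Unless stated otherwise, expectations refer to $x\sim P$ and $z$ drawn from the posterior given $x$. We write $\bar q$ for the resulting law of $z$, and set

$$\xi=\frac{x-f(z)}{\sqrt\gamma},\qquad \hat x(x)=\mathbb E[f(z)\,|\,x],\qquad V(x)=\mathrm{Cov}[\xi\,|\,x],\qquad a(x)=\mathrm{tr}\,V(x).$$

Dai et al. (2021) and Wipf (2023) call a representation optimally sparse if it is lossless and uses the fewest active coordinates. Since (2) is invariant under every prior-preserving change of $z$, we need a count that does not depend on coordinates, and $a(x)$ provides one. For a linear decoder with posterior covariance $\Sigma_z$, it equals the usual count $\sum_j[1-(\Sigma_z)_{jj}]$.

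In general $V$ is the Jacobian of $\hat x$. Suppose that the data lie on a manifold $\mathcal M$ with tangent projector $T_x$ and dimension $r(x)$ at $x$. Then $\hat x(x)=x$ on $\mathcal M$ would force $a(x)\ge r(x)$. This motivates the following.

**Definition 3.2.** A sequence of models with $\gamma\to0$ produces an *optimal sparse representation* if

1. $\mathbb E\|x-\hat x(x)\|^2=o(\gamma)$, and
2. $\mathbb E|a(x)-r(x)|\to0$.

Exact minima need not exist in a function space, so we also treat approximate ones. Put $b(z)=\mathbb E[\xi|z]$ and $M(z)=\mathbb E[\xi\xi^\top|z]$, and let $(\cdot)_+$ denote the positive part of a symmetric matrix. The *stationarity defect* is $\Delta=\epsilon_0+\epsilon_1+\epsilon_2$, where

$$\epsilon_0=\mathbb{KL}[\bar q\,\|\,N],\qquad\epsilon_1=\mathbb E\|b\|^2,\qquad\epsilon_2=\mathbb E\,\mathrm{tr}(M-I)_+.\tag{3}$$

**Lemma 3.3.** *Let $f$ be smooth with Jacobian $f'$. For $g\in C_c^\infty$, put $\ell_g(t)=\mathcal L(f+t\sqrt\gamma\,g,\gamma)$. Then:*

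1. *$\ell_g'(0)=-2\,\mathbb E[g\cdot b]$.*
2. *If $\eta\ge0$ and $\ell_g''(0)\ge-2\eta\,\mathbb E\|g\|^2$ for all $g$, then $\epsilon_2\le d\eta$.*
3. *$\epsilon_0\le\frac1{2\gamma}\mathbb E\|f'^\top b\|^2$.*

*In particular, $\Delta=0$ at every smooth fixed-variance local minimum.*

Thus $\epsilon_1$ measures the gradient with respect to the decoder output, and $\epsilon_2$ measures negative curvature. The term $\epsilon_0$ is bounded by the gradient with respect to deformations of the decoder input. All proofs are given in the appendices.

## 4. New VAE Optimality Guarantees

### 4.1. Training the Decoder Variance

**Theorem 4.1.** *For any $\kappa\ge1$, every local minimum $(f,\gamma)$ of (2) satisfies $p_{f,\gamma}=P$. It is therefore a global minimum over all decoders, encoders, variances and latent dimensions.*

**Interpretation of Theorem 4.1:** Take $\gamma=1$ and add to the decoder a small perturbation $s\,w(z)$ that oscillates quickly enough to act as independent noise. If $\gamma$ is held fixed and $w$ is centered, the leading effect has order $s^2$ and is governed by the covariance of $w$. A covariance is positive semidefinite, so a bar on splitting can block all such perturbations.

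Now lower the variance to $1-s^2$ at the same time. The decoder likelihood is multiplied by Mehler's kernel

$$\sum_\alpha\frac{s^{|\alpha|}}{\alpha!}H_\alpha(\xi)H_\alpha(w),\tag{4}$$

where the $H_\alpha$ are the Hermite polynomials orthogonal under $\mathcal N(0,I)$. We can choose $w$ so that one Hermite moment takes either sign while all others up to the same degree vanish. At a local minimum, every nonconstant Hermite moment of $\xi$ given $z$ must then be zero. This forces an exact fit.

In particular, a distribution that is not a Gaussian convolution admits no local minimum at all. For manifold data, every point with $\gamma>0$ can be improved by an arbitrarily small change.

### 4.2. Impact of Fixing the Decoder Variance

Let $\mathcal L^*(\gamma)$ be the infimum of (2) when the law of $f(z)$ is replaced by an arbitrary probability measure. It bounds (1) from below for every VAE with variance $\gamma$.

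**Theorem 4.2.**

1. *Every decoder satisfies $\mathcal L(f,\gamma)-\mathcal L^*(\gamma)\le4d+2\Delta$.*
2. *If $P$ has a density on $\mathbb R^d$ with finite Fisher information $\mathcal J$, then every decoder satisfies $2\,\mathbb{KL}[P\,\|\,p_{f,\gamma}]\le\gamma\mathcal J+2\Delta$.*
3. *For all $d,\kappa$ and $\eta>0$, some finitely supported $P$ has a smooth fixed-variance local minimum whose energy exceeds that of another smooth decoder by at least $d-\eta$.*

Fixing $\gamma$ thus creates bad local minima, but their excess is bounded independently of $\gamma$ and of the data. By comparison, each superfluous active dimension of a linear VAE costs about $\log(1/\gamma)$. The second bound requires no log-concavity or isoperimetric assumption on $P$.

### 4.3. Optimal Sparsity on Manifolds

**Theorem 4.3.** *Let $\mathcal M\subset\mathbb R^d$ be a smooth embedded submanifold whose components may have different dimensions. Suppose that $P$ is supported on a compact subset of $\mathcal M$ and has a bounded density $\rho$ with respect to volume on $\mathcal M$. Along any sequence of decoders and variances with $\gamma\to0$ and $\Delta\to0$:*

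1. *The energy becomes globally optimal: $\mathcal L(f,\gamma)-\mathcal L^*(\gamma)\to0$.*
2. *The sequence produces an optimal sparse representation, and moreover $\mathbb E\|V(x)-T_x\|\to0$.*
3. *The density is recovered: $(2\pi\gamma)^{(d-r(x))/2}p_{f,\gamma}(x)/\rho(x)\to1$ in $L^1(P)$.*

The manifold may have any topology, the density may be discontinuous, and the derivatives of the decoders may grow at any rate. Finite training sets are the case $r=0$. Sequences with $\Delta\to0$ exist for every such $P$ and every $\kappa$ (Appendix C.1).

Suppose that $\gamma$ is trained subject to a floor $\gamma\ge\gamma_0$. By Theorem 4.1, every local minimum lies on the floor. By Lemma 3.3 and Theorem 4.3, any smooth local minima become globally optimal and optimally sparse as $\gamma_0\to0$. This is the nonlinear counterpart of the guarantee of Wipf (2023).

### 4.4. Comparisons with an Equivalent-Capacity Gaussian VAE

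We now keep the decoders unconstrained but require $q(z|x)=\mathcal N(\mu(x),\Sigma(x))$. Let $\kappa'$ be the number of encoder outputs, which is $\kappa(\kappa+3)/2$ for full covariances and $2\kappa$ for diagonal ones.

**Theorem 4.4.** *If $\kappa'<d$, there is a finite training set for which the collapsed solution $q=N$, $f=0$, $\gamma=1$ is a local minimum of (1) over Gaussian encoders, while the infimum is $-\infty$. No sufficiently small change of the encoder lowers the energy, even if $f$ and $\gamma$ are changed arbitrarily.*

By Theorem 4.1, the same point is not a local minimum under exact marginalization. For nonlinear decoders, restricting the encoder to be Gaussian therefore plays the part that diagonalization plays in the linear model.

### 4.5. Extension to Hierarchical Gaussian Encoders

Part of the benefit survives with diagonal Gaussian conditionals. Consider a two-level VAE in the style of Sønderby et al. (2016). It has a standard Gaussian prior on $(z,z')\in\mathbb R^\kappa\times\mathbb R^d$, a smooth decoder $f(z,z')$, and the encoder

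$$\mathcal N\big(z\,|\,\mu(x),\mathrm{diag}[\sigma(x)]^2\big)\;\mathcal N\big(z'\,|\,\mu'(x,z),\mathrm{diag}[\sigma'(x,z)]^2\big).$$

We assume finite energy and encoder functions of polynomial growth. Here a local minimum need only be one on each finite-dimensional affine family in $(f,\mu,\log\sigma,\mu',\log\sigma',\gamma)$, with bounded directions for the log-scales.

**Theorem 4.5.** *Suppose that the lower level is collapsed at a local minimum, meaning that $\mu'=0$, $\sigma'=1$ and $f$ does not depend on $z'$. Then $p_{f,\gamma}=P$ and the encoder equals the true posterior, so the minimum is global.*

### 4.6. Additional Perspectives

**Scope:** Our decoders are unconstrained, so these results complement the dictionary-constrained theorem of Wipf (2023) and do not contain it. A fixed finite architecture may have further local minima. Exact marginalization is also an idealization, which flow-based encoders (Rezende & Mohamed, 2015) only approximate.

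**Speed of Escape:** The descent in Theorem 4.1 can occur at a high order in $s$, so that theorem gives no convergence rate for gradient methods. Theorems 4.2 and 4.3 use only first- and second-order information.

## 5. Conclusion

For unconstrained nonlinear decoders, exact marginalization and a trained variance together remove every bad local minimum. On manifold data, approximate local optimality at small $\gamma$ suffices to recover the optimal energy, the intrinsic dimension and the density. Fixing the variance or restricting the encoder brings bad minima back. It remains open whether a single-level Gaussian encoder avoids them once $\kappa$ is sufficiently large.

## A. Preliminaries and Proof of Lemma 3.3

Define

$$G(x,y)=e^{-\|x-y\|^2/2\gamma},\qquad D(y)=\int\frac{G(x,y)}{Z(x)}P(dx).$$

Then $\bar q$ has density $D\circ f$ with respect to $N$, and the law of $x$ given $z$ is

$$\frac{G(x,f(z))}{Z(x)D(f(z))}P(dx).\tag{5}$$

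Let $Y=\|\xi\|^2/2+\|z\|^2/4$. Then $\mathbb E[e^Y|x]=2^{\kappa/2}/Z(x)$, while Jensen's inequality gives $-\log Z(x)\le\int\|x-f\|^2dN/2\gamma$. Markov's inequality applied to $e^Y$ now yields, for every $j$,

$$\mathbb E\big[(\|\xi\|+\|z\|)^j\,\big|\,x\big]\le C_j(1+\|x\|)^j.\tag{6}$$

The constant depends on $f$ only through an upper bound on $\int\|f\|^2dN$. This justifies the differentiations under the expectation below.

We also use the logarithmic Sobolev inequality of Gross (1975). If a probability measure $Q$ has a weakly differentiable density $\psi$ with respect to $\mathcal N(y,\gamma I)$, then

$$\mathbb{KL}[Q\,\|\,\mathcal N(y,\gamma I)]\le\tfrac\gamma2\,\mathbb E_Q\|\nabla\log\psi\|^2.\tag{7}$$

**Proof of Lemma 3.3.** The perturbation multiplies $Z(x)$ by $\mathbb E[e^{t\,g\cdot\xi-t^2\|g\|^2/2}|x]$. This gives the first claim, and also

$$\ell_g''(0)=-2\,\mathbb E[g^\top(M-I)g]+2\,\mathbb E\big[\mathbb E[g\cdot\xi|x]^2\big].$$

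Take $g=\sqrt2\,v(z)\cos(\lambda z_1)$ with $v\in C_c^\infty$ and let $\lambda\to\infty$. By the Riemann–Lebesgue lemma and dominated convergence, $\ell_g''(0)\to-2\,\mathbb E[v^\top(M-I)v]$ and $\mathbb E\|g\|^2\to\mathbb E\|v\|^2$. The hypothesis of the second claim thus gives $M\preceq(1+\eta)I$ almost everywhere, so $\epsilon_2\le d\eta$.

By Fubini's theorem, $D\circ f$ has weak gradient $(D\circ f)f'^\top b/\sqrt\gamma$. The third claim is then (7) for the prior. ∎

## B. Proof of Theorem 4.1

We first construct loops with prescribed Hermite moments, then use them to perturb the decoder. By rescaling the data we may assume $\gamma=1$.

### B.1. Loops with Prescribed Moments

The following is an instance of the loop construction from convex integration (Gromov, 1986).

**Lemma B.1.** *Let $\beta$ be a multi-index with $k=|\beta|\ge1$. There are $a_0>0$ and a smooth map $W:[-a_0,a_0]\times\mathbb R\to\mathbb R^d$, with period one in its second argument, such that*

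$$\int_0^1H_\alpha(W(a,\phi))\,d\phi=a\,\mathbb 1[\alpha=\beta]\qquad\text{for }1\le|\alpha|\le k.$$

**Proof:** Let $H=(H_\alpha)_{1\le|\alpha|\le k}$. Any nonzero linear combination of its entries is a nonzero polynomial with Gaussian mean zero, so it takes both signs. Hence $0$ is interior to the convex hull of $H(\mathbb R^d)$, and so to the convex hull of finitely many points $H(w_i)$.

Choose a smooth loop $c$ of period one through all the $w_i$. Choose smooth, positive, periodic probability densities $\pi_i$ concentrated near the corresponding times. If they are concentrated enough, $0$ is still interior to the convex hull of the points $y_i=\int_0^1H(c)\pi_i$. We can therefore write

$$0=\sum_it_iy_i,\qquad e_\beta=\sum_iu_iy_i,$$

with all $t_i>0$, $\sum_i t_i=1$ and $\sum_i u_i=0$.

For small $|a|$, the function $\sum_i(t_i+au_i)\pi_i$ is a positive probability density. Let $F_a$ be its primitive with $F_a(0)=0$, and set $W(a,\phi)=c(F_a^{-1}(\phi))$. A change of variables gives the claim. ∎

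### B.2. Perturbing the Decoder

Fix $\beta$, $k$ and $W$ as above, and a function $\chi\in C_c^\infty(\mathbb R^\kappa)$ with $|\chi|\le a_0$. For small $s>0$, consider the pair $(f+sw,\,1-s^2)$, where

$$w(z)=W(\chi(z),\lambda z_1)$$

and $\lambda\ge1$ is chosen below. The ratio of the new model density to the old one is $1+u(x)=\mathbb E[K_s(\xi,w)|x]$, with

$$K_s(\xi,w)=(1-s^2)^{-d/2}\exp\Big(\frac{\|w\|^2}2-\frac{\|w-s\xi\|^2}{2(1-s^2)}\Big).$$

By Mehler's formula, the Taylor series of $K_s$ in $s$ is (4). The function $w$ is bounded uniformly in $\lambda$, so for $s\le1/2$ we have

$$|\partial_s^jK_s|\le C_j(1+\|\xi\|)^{2j},\qquad-\log K_s\le C(1+\|\xi\|^2).$$

Put $F_\alpha(z,\phi)=H_\alpha(W(\chi(z),\phi))-\chi(z)\mathbb 1[\alpha=\beta]$ and

$$R_\alpha(x)=\mathbb E[H_\alpha(\xi)F_\alpha(z,\lambda z_1)\,|\,x].$$

Taylor's theorem and (6) give, in $L^4(P)$ and uniformly in $\lambda$,

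$$u=\frac{s^k}{\beta!}\mathbb E[\chi(z)H_\beta(\xi)\,|\,x]+\sum_{1\le|\alpha|\le k}\frac{s^{|\alpha|}}{\alpha!}R_\alpha+O(s^{k+1}).\tag{8}$$

We choose $\lambda$ so that each $\|R_\alpha\|_{L^4(P)}=O(s^{k+1})$ while the perturbation stays admissible in Definition 3.1.

*Smooth decoders.* We may assume $m\ge1$. Each $F_\alpha$ has bounded derivatives of all orders and is periodic with mean zero in $\phi$. If $\tilde F$ is its mean-zero primitive in $\phi$, then

$$F_\alpha(z,\lambda z_1)=\lambda^{-1}\Big\{\tfrac{d}{dz_1}\big[\tilde F(z,\lambda z_1)\big]-(\partial_{z_1}\tilde F)(z,\lambda z_1)\Big\}.$$

Both $\tilde F$ and $\partial_{z_1}\tilde F$ have the same properties as $F_\alpha$, so we may integrate by parts $A$ times. Derivatives of $H_\alpha(\xi)p(z|x)$ are bounded by $p(z|x)$ times a polynomial in $\|\xi\|+\|z\|$. Hence (6) gives $\|R_\alpha\|_{L^4(P)}\le C_A\lambda^{-A}$. Take $\lambda=s^{-1/(2m)}$ and $A=2m(k+1)$. The required bound follows, and $\|sw\|_{C^m}=O(s\lambda^m)=O(s^{1/2})$.

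*Other decoders.* Here $m=0$, and $\|sw\|_\infty=O(s)$ for every $\lambda$. The Riemann–Lebesgue lemma and (6) give $R_\alpha\to0$ in $L^4(P)$ as $\lambda\to\infty$. It suffices to take $\lambda$ large enough for each $s$.

### B.3. Combining Pieces

For $u\ge-1/2$ we have $-\log(1+u)\le-u+u^2$. For all $x$, Jensen's inequality and (6) give

$$-\log(1+u)\le\mathbb E[-\log K_s|x]\le C(1+\|x\|^2).$$

Together these imply $-\log(1+u)\le-u+Cu^2(1+\|x\|^2)$. By (8), $\|u\|_{L^4(P)}=O(s^k)$, and since $2k\ge k+1$,

$$\mathcal L(f+sw,1-s^2)-\mathcal L(f,1)\le-\frac{2s^k}{\beta!}\mathbb E[\chi(z)H_\beta(\xi)]+O(s^{k+1}).$$

At a local minimum the left side is nonnegative for small $s$. Since $\chi$ can be negated and rescaled, $\mathbb E[\chi(z)H_\beta(\xi)]=0$ for every $\chi\in C_c^\infty$ and every $\beta\ne0$.

For almost every $z$, the conditional moments of $\xi$ are therefore those of $\mathcal N(0,I)$, which is determined by its moments. For any such $z$, the measure (5) equals $(2\pi)^{-d/2}G(x,f(z))\,dx$. Dividing by $G$ shows that $P(dx)$ is proportional to $Z(x)\,dx$, so $P=p_{f,1}$. Global optimality follows because (1) is at least (2) and $\mathbb{KL}\ge0$. ∎

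## C. Proof of Theorem 4.2

### C.1. The Optimal Mixing Measure

We recall the optimality conditions of Lindsay (1983), with a proof for general $P$. Since $G(x,\cdot)$ vanishes at infinity and $-\log Z\ge0$, vague compactness and Fatou's lemma give a minimizing subprobability measure $\pi^*$. It has mass one, since otherwise normalizing it would lower the energy.

Define $Z^*$ and $D^*$ from $\pi^*$. Compare $\pi^*$ with $(1-t)\pi^*+t\delta_y$ and let $t\downarrow0$. Monotone convergence gives $D^*(y)\le1$ for all $y$. As $\int D^*d\pi^*=1$, equality holds $\pi^*$-almost everywhere.

The function $D^*$ is a Gaussian times an everywhere finite Laplace transform, so it may be differentiated under the integral. At its maxima, $\nabla D^*=0$ and $\nabla^2D^*\preceq0$. Draw $x\sim P$, and draw $y^*$ from the posterior under $\pi^*$. Then $y^*\sim\pi^*$, and

$$\mathbb E[x|y^*]=y^*,\qquad\mathbb E[(x-y^*)(x-y^*)^\top|y^*]\preceq\gamma I.\tag{9}$$

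Writing $\mathrm{MI}$ for mutual information, we also have

$$\mathcal L^*(\gamma)=d\log\gamma+2\,\mathrm{MI}(x;y^*)+\mathbb E\|x-y^*\|^2/\gamma.\tag{10}$$

In particular, all three defects vanish for $\pi^*$. If $P$ has compact support, (9) places $\pi^*$ in its convex hull. For fixed $\gamma$, the defects are weakly continuous functions of a mixing measure on that hull. Smooth decoders that depend on $z_1$ alone and dwell at finitely many points approximate any such measure. Hence $\Delta$ can be made arbitrarily small for every $\gamma$ and $\kappa$.

### C.2. The Universal Bound

Given $y^*$, draw a conditionally independent copy $x'$ of $x$. Then draw $z'$ from the posterior of the decoder $f$ at $x'$. Use the law of $z'$ given $x$ as an encoder $q'$ in (1).

The marginal law of $z'$ is $\bar q$. The decomposition of Hoffman & Johnson (2016) and the data processing inequality give

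$$\mathbb E\,\mathbb{KL}[q'\|N]=\mathrm{MI}(x;z')+\epsilon_0\le\mathrm{MI}(x;y^*)+\epsilon_0.$$

By (9) and conditional independence,

$$\mathbb E\|x-f(z')\|^2=\mathbb E\|x-y^*\|^2+\mathbb E\|y^*-f(z')\|^2.$$

Since $\mathbb E\|\xi\|^2=\mathbb E\,\mathrm{tr}M\le d+\epsilon_2$, the last term is at most

$$2\,\mathbb E\|y^*-x'\|^2+2\,\mathbb E\|x'-f(z')\|^2\le(4d+2\epsilon_2)\gamma.$$

Comparison with (10) proves the first claim.

### C.3. The Fisher Information Bound

Let $\rho$ be the density of $P$ and let $p=p_{f,\gamma}$. By (5), the law of $x$ given $z$ has density proportional to $\rho/p$ with respect to $\mathcal N(f(z),\gamma I)$. The chain rule for $\mathbb{KL}$ and (7) give

$$2\,\mathbb{KL}[P\|p]\le2\epsilon_0+\gamma\,\mathbb E\|\nabla\log\rho-\nabla\log p\|^2.$$

We have $\sqrt\gamma\,\nabla\log p=-\mathbb E[\xi|x]$ and $\gamma\nabla^2\log p=V-I$. Both grow polynomially by (6), so we may integrate the cross term by parts. The last term of the bound becomes

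$$\gamma\mathcal J+2(\mathbb E\,\mathrm{tr}V-d)+\mathbb E\|\mathbb E[\xi|x]\|^2\le\gamma\mathcal J+2(\mathbb E\|\xi\|^2-d)\le\gamma\mathcal J+2\epsilon_2.$$

### C.4. A Bad Local Minimum

Take $\gamma=1$. Let $P$ give mass $1-t$ to the origin and mass $t/(2d)$ to each point $\pm Re_i$, where $tR^2=(1-t)d$. Its covariance is $(1-t)I$.

For $f=0$ we have $D(y)=\mathbb E\,e^{x\cdot y-\|y\|^2/2}$, which is at most one near $y=0$. For uniformly small $g$, Jensen's inequality gives

$$\mathcal L(g,1)-\mathcal L(0,1)\ge-2\log\int D(g(z))\,N(dz)\ge0.$$

So $f=0$ is a fixed-variance local minimum, with energy $(1-t)d$.

Now take a smooth decoder that equals each atom $x_i$ on a set of prior mass at least $(1-t)P(x_i)$. Its energy is at most $-2\sum_iP(x_i)\log[(1-t)P(x_i)]$, which tends to zero with $t$. ∎

## D. Proof of Theorem 4.3

We first bound the second moment of $\xi$ by the intrinsic dimension. We then show that this bound forces $\xi$ to be Gaussian on the tangent space, and finally compute the energy. All limits are along the given sequence.

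Let $S=\mathrm{supp}\,P$, $T_x^\perp=I-T_x$ and $\bar r=\mathbb E\,r(x)$. By compactness,

$$\|T_{x'}^\perp(x-x')\|\le C\|x-x'\|^2\qquad(x,x'\in S).\tag{11}$$

We also have

$$\sup_y\int_S(2\pi\gamma)^{-r(x)/2}G(x,y)\,d\mathrm{vol}(x)\le1+o(1).\tag{12}$$

Indeed, points farther than $\gamma^{1/3}$ from $y$ contribute $o(1)$. The rest lie in a patch that projects injectively onto one tangent plane with Jacobian $1+o(1)$, and projection does not increase distances.

### D.1. Bounding the Residual

Since $\mathbb E\|x-f(z)\|^2\le\gamma(d+\epsilon_2)$, the law of $f(z)$ under $\bar q$ converges weakly to $P$. By Pinsker's inequality, the same holds under $N$.

Fix $\ell>0$ and cover $S$ by finitely many open balls of radius $\ell/4$ centered in $S$. Eventually $f(z)$ lies in each ball with prior probability at least some $c>0$. Hence $Z\ge c\,e^{-\ell^2/8\gamma}$ on $S$, and

$$\mathbb E\big[\|\xi\|^2;\ \|x-f(z)\|>\ell\big]\le c^{-1}e^{\ell^2/8\gamma}\sup_{t>\ell^2/\gamma}te^{-t/2}\to0.\tag{13}$$

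Given $z$, let $x'$ be a conditionally independent copy of $x$, with residual $\xi'$. If both points lie within $\ell$ of $f(z)$, then (11) gives $\|T_{x'}^\perp(\xi-\xi')\|\le2C\ell\|\xi-\xi'\|$. Otherwise we bound $\|\xi-\xi'\|$ by twice the larger residual and use (13). Letting $\ell\to0$ shows that $T_{x'}^\perp(\xi-\xi')\to0$ in $L^2$.

Conditioning on $(x',z)$ gives $T_{x'}^\perp(b-\xi')\to0$ in $L^2$. Since $\epsilon_1\to0$, both $T_{x'}^\perp\xi'$ and $T_{x'}^\perp\xi$ tend to zero in $L^2$. Moreover,

$$\mathbb E\|T_{x'}\xi\|^2=\mathbb E\,\mathrm{tr}[T_{x'}M(z)]\le\bar r+\epsilon_2.$$

We conclude that

$$\mathbb E\|T_x^\perp\xi\|^2\to0,\qquad\limsup\mathbb E\|\xi\|^2\le\bar r.\tag{14}$$

### D.2. Identifying the Posterior

For any $x\in\mathbb R^d$, let $\nu_x$ be the posterior law of $\xi$. For a probability measure $\nu$, define $\tau_u\nu$ by reweighting $\nu$ by $e^{-u\cdot\xi-\|u\|^2/2}$, normalizing, and translating by $u$. Then

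$$\nu_{x+\sqrt\gamma u}=\tau_u\nu_x,\tag{15}$$

and the normalizing constant is $Z(x+\sqrt\gamma u)/Z(x)$.

For $v\in\mathbb R^d$, let $x^v=\exp_x(\sqrt\gamma\,T_xv)$, where $\exp_x$ is the exponential map of $\mathcal M$. Uniformly on $S$, we have $(x^v-x)/\sqrt\gamma=T_xv+o(1)$. The map $x\mapsto x^v$ tends to the identity in $C^1$ near $S$. Approximating $\rho$ in $L^1$ by continuous functions then shows two things. The law of $x^v$ tends to $P$ in total variation, and $\rho(x^v)/\rho(x)\to1$ in probability.

**Lemma D.1.** *The Lévy–Prokhorov distance between $\nu_x$ and $\mathcal N(0,T_x)$ tends to zero in probability. For each $v$, also $Z(x^v)/Z(x)\to1$ in probability.*

**Proof:** By (14), the random pairs $(T_x,\nu_x)$ are tight. Let $(T,\nu)$ be any subsequential limit in law. By (14) and lower semicontinuity, $\nu$ is supported on the range of $T$, and $\mathbb E\int\|\xi\|^2d\nu\le\bar r$.

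Fix $v$. Along a further subsequence, $(T_x,\nu_x,\nu_{x^v})$ converges in law to some $(T,\nu,\nu')$, and $(T,\nu')$ has the same law as $(T,\nu)$. By Skorokhod's theorem, we may take the convergence to be almost sure, jointly with $(x^v-x)/\sqrt\gamma\to Tv$.

Test (15) against compactly supported continuous functions. Because $\nu$ and $\nu'$ are both probability measures, the normalizing constants converge to a positive finite limit. It follows that $\nu'=\tau_{Tv}\nu$, and that the limiting constant is $e^{\Lambda(v)}$, where

$$\Lambda(v)=\log\int e^{-v\cdot\xi}\nu(d\xi)-\tfrac12\|Tv\|^2.$$

Thus $(T,\tau_{Tv}\nu)$ has the same law as $(T,\nu)$ for every $v$. Almost surely $\Lambda$ is finite at all rational points, and hence finite and smooth everywhere.

The measure $\tau_{Tv}\nu$ has mean $-\nabla\Lambda(v)$ and covariance $T+\nabla^2\Lambda(v)$. These are integrable, and their laws do not depend on $v$. Therefore

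$$0=\mathbb E[\nabla\Lambda(v)-\nabla\Lambda(0)]=\int_0^1\mathbb E[\nabla^2\Lambda(tv)]\,v\,dt=\mathbb E[\nabla^2\Lambda(0)]\,v.$$

So $\mathbb E\nabla^2\Lambda(0)=0$, which gives

$$\bar r\ge\mathbb E\int\|\xi\|^2d\nu=\bar r+\mathbb E\|\nabla\Lambda(0)\|^2.$$

Hence $\nabla\Lambda(0)=0$ almost surely. By invariance the same holds at every rational $v$, so $\Lambda\equiv0$. Thus $\nu=\mathcal N(0,T)$ and the limiting constant is one. The subsequence was arbitrary, so the lemma follows. ∎

By the lemma, $\xi$ converges in law to a vector with second moment $\bar r$. Together with (14), this makes $\|\xi\|^2$ uniformly integrable. Truncating $\xi$ now gives $\mathbb E\|\mathbb E[\xi|x]\|^2\to0$ and $\mathbb E\|V-T_x\|\to0$. Since $x-\hat x=\sqrt\gamma\,\mathbb E[\xi|x]$, this proves the second conclusion.

### D.3. Computing the Energy

Put $h(x)=(2\pi\gamma)^{r(x)/2}\rho(x)/Z(x)$. Then

$$\mathcal L(f,\gamma)=A(\gamma)+2\,\mathbb E\log h,\qquad A(\gamma)=d\log\gamma-\bar r\log(2\pi\gamma)-2\,\mathbb E\log\rho.$$

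By (12), $\mathbb E[1/h]\le1+o(1)$, uniformly over all mixing measures. Jensen's inequality gives $\mathcal L^*(\gamma)\ge A(\gamma)-o(1)$. We will show that $\mathbb E(\log h)_+\to0$, which proves the first conclusion. Combined with $\mathbb E[1/h]\le1+o(1)$, it also gives $1/h\to1$ in $L^1(P)$, which is the third.

*Convergence in probability.* Since $-t\log t\le1-t$, Pinsker's inequality gives

$$\mathbb E|\log D(f(z))|\le\epsilon_0+2\int(1-D\circ f)_+\,dN\to0.\tag{16}$$

Restrict the integral defining $D$ to the points $x^v$ with $v$ tangent at $x$ and $\|v\|\le R$. This yields

$$\frac{D(f(z))}{h(x)}\ge(1-o(1))\int_{\|v\|\le R}\frac{e^{-\|\xi+(x^v-x)/\sqrt\gamma\|^2/2}}{(2\pi)^{r(x)/2}}\min\Big\{1,\frac{h(x^v)}{h(x)}\Big\}\,dv.$$

For each fixed $v\in\mathbb R^d$, Appendix D.2 shows that $h(x^v)/h(x)\to1$ in probability. Applying Fubini's theorem with a standard Gaussian $v$ makes this a convergence in measure on the tangent ball.

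Also, $\xi$ is tight and $T_x^\perp\xi\to0$. For any $\eta>0$ and sufficiently large $R$, the right side therefore eventually exceeds $1-\eta$ with probability at least $1-\eta$. With (16), we obtain $(\log h)_+\to0$ in probability.

*Uniform integrability.* Let $B=B(x)$ be the cube containing $x$ in a grid of side $\sqrt\gamma$. Let $q_B$ be the law of $z$ given that the data point lies in $B$. Its density with respect to $N$ is at most $(D\circ f)/P(B)$. Using $q_B$ as an encoder for $x$ gives

$$-\log Z(x)\le-\log P(B)+\mathbb E[\log D(f(z))\,|\,B]+d+\mathbb E[\|\xi\|^2\,|\,B].$$

Since $\rho$ is bounded,

$$\log h(x)\le C+\log\frac{\gamma^{r(x)/2}}{P(B)}+\mathbb E\big[\,|\log D(f(z))|+\|\xi\|^2\,\big|\,B\big].$$

The last term is uniformly integrable by (16) and Appendix D.2. The part of $S$ in an $r$-dimensional component meets $O(\gamma^{-r/2})$ cubes, so $\gamma^{r(x)/2}/P(B)$ has bounded expectation. The positive part of its logarithm is thus uniformly integrable as well. Hence $\mathbb E(\log h)_+\to0$. ∎

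## E. Proof of Theorem 4.4

Let the coordinates of $x$ be independent, each equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$. This is the empirical distribution of a finite set with repetitions. Its moments agree with those of $\mathcal N(0,I)$ through degree five. The collapsed solution has energy $d$.

To see that the infimum is $-\infty$, give the distinct data points distinct encoder means and covariance $\sigma^2I$. Use a bounded smooth decoder that equals each point near its mean. As $\sigma\to0$, the reconstruction error is $O(e^{-c/\sigma^2})$, while the $\mathbb{KL}$ term is $O(\log(1/\sigma))$. Optimizing $\gamma$ sends (1) to $-\infty$.

Now consider an encoder with $\delta=\max_x(\|\mu(x)\|+\|\Sigma(x)-I\|)$ small. In this appendix, $z$ is drawn from that encoder. Put

$$m(z)=\mathbb E[x|z],\qquad\Gamma=\mathbb E[mm^\top],\qquad t=\mathrm{tr}\,\Gamma,\qquad R=2\,\mathbb E\,\mathbb{KL}[q\|N].$$

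Minimizing over all $f$ and $\gamma$ gives

$$\mathcal L-d\ge R+d\log(1-t/d).\tag{17}$$

Since the training set is finite, $R\ge c_1\delta^2$ for some $c_1>0$.

*Approximate rank of $\Gamma$.* In each fixed $L^p(N)$ with $p<\infty$, we have $q(z|x)/N(z)=1+l_x(z)+O(\delta^2)$, where

$$l_x(z)=\mu(x)\cdot z+\tfrac12\mathrm{tr}\big[(\Sigma(x)-I)(zz^\top-I)\big].$$

In the same norms $N/\bar q=1+O(\delta)$, because the ratios $N/q$ stay bounded in them as $\delta\to0$. Bayes' rule and Hölder's inequality then give

$$\mathbb E\|m\|^6=O(\delta^6),\qquad\Gamma=\int\mathbb E_P[x\,l_x]\,\mathbb E_P[x\,l_x]^\top dN+O(\delta^3).$$

The functions $l_x$ lie in a space of dimension $\kappa'$. So the leading term has rank at most $\kappa'$ and norm $O(\delta^2)$. Hence

$$\|\Gamma\|_F^2\ge t^2/\kappa'-O(\delta^5).\tag{18}$$

*Lower bound on $R$.* Let $F(x,z)=\log\big[\mathcal N(x|m(z),I-\Gamma)/\mathcal N(x|0,I)\big]$. The variational formula for $\mathbb{KL}$ gives

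$$R\ge2\,\mathrm{MI}(x;z)\ge2\,\mathbb EF-2\,\mathbb E_z\log\int e^{F(x,z)}P(dx).$$

Since $\mathbb E[(x-m)(x-m)^\top]=I-\Gamma$, we have $2\,\mathbb EF=-\log\det(I-\Gamma)$.

Expand $e^F$ in $(m,\Gamma)$. By the heat equation, the coefficient of degree $i$ in $m$ and degree $j$ in $\Gamma$ is a Hermite polynomial of degree $i+2j$ in $x$. Its mean under $P$ vanishes when $1\le i+2j\le5$. As $m$ is bounded,

$$\int e^FdP=1+O(\|m\|^6+\|\Gamma\|^3).$$

Therefore $R\ge t+\frac12\|\Gamma\|_F^2-O(\delta^6)$.

Combining this with (17) and (18) gives

$$\mathcal L-d\ge\frac{t^2}2\Big(\frac1{\kappa'}-\frac1d\Big)-O(\delta^5).$$

If $t\ge c_1\delta^2/4$, this is positive for small $\delta>0$. Otherwise (17) gives $\mathcal L-d\ge R-2t\ge c_1\delta^2/2$. For $\delta=0$, (17) gives $\mathcal L\ge d$. ∎

## F. Proof of Theorem 4.5

Rescale so that $\gamma=1$. In this appendix the latents are drawn from the given encoder, and $\xi=x-f(z)$.

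Consider the curve with decoder $f(z)+sz'$, decoder variance $1-s^2$, and lower encoder $\mathcal N(s\xi,(1-s^2)I)$. The model law of $(x,z)$ does not depend on $s$, and the lower encoder is the exact conditional law of $z'$. The energy is therefore constant along the curve.

Now add $t\,\chi(z)H_\alpha(z')e_j$ to the decoder, where $\chi\in C_c^\infty$. All these models lie in one finite-dimensional affine family. For small $s\ne0$, the point on the curve is again a local minimum in that family. Its derivative in $t$ vanishes, so

$$\mathbb E[\chi(z)(\xi_j-sz'_j)H_\alpha(z')]=0.$$

We have $\mathbb E[H_\alpha(z')|x,z]=s^{|\alpha|}H_\alpha(\xi)$ and $y_jH_\alpha(y)=H_{\alpha+e_j}(y)+\alpha_jH_{\alpha-e_j}(y)$. These identities turn the condition into

$$s^{|\alpha|}(1-s^2)\,\mathbb E[\chi(z)H_{\alpha+e_j}(\xi)]=0.$$

As in Appendix B.3, $\xi$ is standard Gaussian given $z$. The joint density of $(x,z)$ is thus $\bar q(z)\,\mathcal N(x|f(z),I)$.

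It remains to show that $\bar q=N$. Let $u=\log(\bar q/N)$. For almost every $x$, the function $\log[q(z|x)/p(z|x)]$ equals $u(z)$ plus a term depending only on $x$. So $u$ is smooth, its derivatives grow polynomially, and

$$\nabla u(z)=\big[\nabla_z\log q(z|x)+z\big]-f'(z)^\top\xi.\tag{19}$$

Stationarity in $\mu_j$ and $\log\sigma_j$ gives

$$\mathbb E[\partial_ju\,|\,x]=0,\qquad\mathbb E[(z_j-\mu_j)\,\partial_ju\,|\,x]=0.$$

The $j$-th coordinate of the bracket in (19) is affine in $z_j$. Its inner product with $\nabla u$ therefore has mean zero given $x$. Since $\mathbb E[\xi|z]=0$,

$$\mathbb E\|\nabla u\|^2=-\mathbb E[\nabla u\cdot f'^\top\xi]=0.$$

Hence $\bar q=N$, and the joint law of data and latents equals that of the model. This gives both $p_{f,\gamma}=P$ and an exact encoder. ∎
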